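\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\def\cA{\mathcal A}
\def\cC{\mathcal C}
\def\cG{\mathcal G}
\def\cL{\mathcal L}
\def\Opt{\mathtt{Opt}}
\def\CR{\mathtt{CR}}

\begin{document}

\title{A Short Analysis of Threshold Algorithms for Distributed Information Aggregation with One Report per Event}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sources that delay their reports send fewer messages but deliver older information. Chau, Khonji and Aftab studied this trade-off for $N$ sources that must deliver $K$ reports of each event, with message costs varying by a factor $\alpha$. We replace their analysis of threshold-based algorithms by one short charging argument. Like their proofs, it needs latency penalties that are continuous in time. For $K=1$ without intercommunication, it gives their competitive ratio $\alpha N+1$ on all inputs. For $K=1$ with overhearing, it gives their ratios provided that neighbors observe the same events, an overheard report clears the listener's buffer, and the network parameter is at least the independence number. Small examples show that their stated bounds are false for $K\ge2$, and false for $K=1$ without the conditions on observations and on the network parameter. We also derive both of their lower bounds from one adversary.
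\end{abstract}

\begin{IEEEkeywords}
Online algorithms, competitive analysis, information aggregation, TCP acknowledgement
\end{IEEEkeywords}

\section{Introduction}

A sensor that sees an event can report it at once, or wait and share the cost of a message with later events. When several sensors see the event, each must choose without knowing how urgent the others find it. Chau, Khonji and Aftab \cite{CKA} formulated this problem and proposed a natural rule: report when the local latency penalty reaches a fixed multiple of the message cost.

Their main result is the competitive ratio of this rule \cite[Theorems 1--5]{CKA}. The proof cuts the input into segments determined by an optimal solution, uses a subadditivity lemma to restart the algorithm on each segment, and divides each segment into two groups of measurements. The estimates are redone for each form of intercommunication, and an auxiliary offline problem is introduced when $K\ge2$ reports are required.

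We look instead at the periods during which a buffer of the online algorithm is nonempty. For $K=1$, the optimum either transmits in such a period or suffers at least as much latency on its contents. Counting the periods that contain a given instant finishes the proof. There is no segmentation, restart lemma or auxiliary problem, and the message cost need not be subadditive or monotone. For continuous latency penalties, the outcome is as follows.

\begin{itemize}
\item {\em No Intercommunication:} We prove the ratio $\alpha N+1$ for $K=1$ \cite[Theorem 1]{CKA} in full.

\item {\em Full and Partial Intercommunication:} We prove \cite[Theorem 3]{CKA} and the case $K=1$ of \cite[Theorem 5]{CKA} when neighbors observe the same events and the network parameter is at least the independence number. An overheard report is taken to clear the listener's buffer (Sec.~\ref{sec:itc}).

\item {\em Limits:} We do not prove \cite[Theorems 2--5]{CKA} in their printed generality, because they are false in that generality. In particular, the algorithms have unbounded ratio for every $K\ge2$.
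\end{itemize}

{\bf Outline:} Sec.~\ref{sec:model} fixes the model. Secs.~\ref{sec:no}--\ref{sec:net} contain the whole proof of the upper bounds. Sec.~\ref{sec:lb} states the lower bounds, which are proved in the appendix, and Sec.~\ref{sec:ex} gives the counterexamples.

\section{Related Work}

\subsection{Dynamic TCP Acknowledgement}

With one source and unit message cost, the problem is that of Dooly, Goldman and Scott \cite{DGS}, whose greedy algorithm is $2$-competitive. The observation that the optimum must transmit or wait between two online transmissions is the standard analysis of their algorithm. Bhore, Paw{\l}owski and Umboh \cite[Sec.~1.2]{BPU} give a recent account and examine its limits for non-additive penalties. Our proof rests on this known idea. What we add is that it applies to every source separately, with the network entering the charging argument through a single overlap count.

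\subsection{Information Aggregation}

Aggregation by distributed nodes along a tree is studied in \cite{KNR,PSW}. The model considered here, in which one source's report can stand in for another's, is due to \cite{CKA}. So are the algorithms, the formulas for the ratios, and the choice of threshold by balancing a latency term against a communication term. Our adversary adapts that of \cite[Theorem 7]{CKA}, which gives geometrically growing measurements either to all sources or to one. We know of no other analysis of these algorithms.

\section{Problem Formulation}\label{sec:model}

\subsection{Main Components}

\begin{itemize}
\item {\bf Systems and Events:} There are $N$ systems and finitely many events. Event $j$ appears at time $t^j$ and has value $w_i^j\ge0$ at system $i$. If $w_i^j>0$, then $i$ {\em observes} $j$ and obtains the measurement $\sigma_i^j=(t^j,w_i^j)$. Every event has at least $K$ observers.

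\item {\bf Reports:} A system may send a set $B$ of measurements that it has obtained. The cost $\cC(B)$ may depend on the sender and lies in $[\cC_{\min},\cC_{\max}]$, where $\cC_{\min}>0$. Put $\alpha=\cC_{\max}/\cC_{\min}$.

\item {\bf Latency:} Let $\gamma^j$ be the time at which $K$ observers have reported $j$. Each measurement incurs the penalty $\cL(\sigma_i^j,\gamma^j)$. The function $t\mapsto\cL(\sigma_i^j,t)$ is non-decreasing, continuous and zero at $t^j$, and its value at $\infty$ is its limit. The {\em linear} penalty is $w_i^j(t-t^j)$.
\end{itemize}

Continuity is implicit in \cite{CKA}, whose proofs take the threshold to be met with equality. Without it, a penalty that jumps from $0$ to a large value defeats every threshold, even for $N=1$.

\subsection{Problem Definition}

The problem $K$-DIA is to minimize $\rho$ times the total communication cost plus $1-\rho$ times the total latency penalty, for a given $\rho\in(0,1)$. We absorb $\rho$ into $\cC$ and $1-\rho$ into $\cL$, so that the objective is a plain sum. This preserves $\alpha$, and it preserves linearity after the values are rescaled.

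\subsection{Distributed Online Algorithms}

Let $\cG$ be a graph on the systems, whose edges join those that overhear each other, and let $\phi>0$. In the algorithm $\cA[\cG,\phi]$, system $i$ keeps a buffer $B_i$, initially empty. At each time $t$:
\begin{enumerate}
\item Each new measurement enters its system's buffer.
\item The systems act in a fixed priority order. If $B_i\neq\varnothing$ and
\begin{equation}\label{eq:rule}
\phi\sum_{\sigma\in B_i}\cL(\sigma,t)\ \ge\ \cC(B_i),
\end{equation}
then $i$ reports $B_i$, and $i$ and its neighbors empty their buffers.
\end{enumerate}
In the notation of \cite{CKA}, the threshold is $\theta=\frac{\rho}{(1-\rho)\phi}$.

\subsection{Intercommunication}\label{sec:itc}

\begin{enumerate}
\item {\bf None:} If $\cG$ has no edges, $\cA[\cG,\phi]$ is Algorithm~1 of \cite{CKA}.

\item {\bf Full:} If $\cG$ is complete, $K=1$ and all systems observe the same events, it is their Algorithm~2.

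\item {\bf Partial:} If $K=1$ and neighbors observe the same events, it is their Algorithm~3, read as follows. A report marks every event that the sender has observed, as in their pseudocode. It is charged the cost that appears in the threshold test, as in their analysis. Their forwarding and withholding nodes then behave alike. On incomplete graphs we make no claim about the variant in which a listener drops only the events in the sender's current buffer.
\end{enumerate}

\subsection{Competitive Ratio}

The competitive ratio $\CR$ is the supremum, over inputs, of the online cost divided by the cost $\Opt$ of a centralized offline optimum. Table~\ref{tab:res} lists the results. Theorem numbers without a citation refer to the present paper.

\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c}
\hline\hline
Intercommunication & Competitive ratio for $K=1$\\ \hline
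None & $\alpha N+1$\\
Full & $\frac12\big(\sqrt{(\alpha-1)^2+4\alpha N}+\alpha+1\big)$\\
Partial & $\frac12\big(\sqrt{(\alpha x-1)^2+4\alpha N}+\alpha x+1\big)$\\
\hline\hline
\end{tabular}
\caption{Upper bounds for $\cA[\cG,\phi]$, exact for the linear penalty. The last two rows assume that neighbors observe the same events, and $x$ is at least the independence number of $\cG$.}\label{tab:res}
\end{table}

\section{No Intercommunication}\label{sec:no}

We give the charging argument for any $\cG$ and $K$, since this takes no extra work.

A {\em phase} $P$ of a system is the closed interval from a moment when its buffer becomes nonempty to the moment $e_P$ when it is next emptied ($e_P=\infty$ if that never happens). The phases of one system are disjoint, and each measurement is buffered in exactly one phase. Let $\ell_P$ be the sum of $\cL(\sigma,e_P)$ over the measurements buffered in $P$. Call $P$ {\em reporting} if it ends with its own system's report, and let $c_P$ be the cost of that report. For other phases put $c_P=0$. The {\em perceived cost} is $\sum_P(c_P+\ell_P)$, summed over the phases of all systems.

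\begin{lemma}\label{lem}
Suppose that no instant lies in more than $x$ reporting phases. If an optimal solution of $K$-DIA has communication cost $\cC^*$ and latency penalty $\cL^*$, then
\[
\sum_P(c_P+\ell_P)\le(\phi+1)\,\cL^*+\frac{\alpha}{K}\Big(x+\frac N\phi\Big)\cC^*.
\]
\end{lemma}

\begin{IEEEproof}
Every phase satisfies
\begin{equation}\label{eq:phase}
c_P\le\phi\,\ell_P\le\cC_{\max}.
\end{equation}
The first inequality is rule \eqref{eq:rule}. The second holds because, during the phase, the left side of \eqref{eq:rule} starts at zero, is continuous, and stays below $\cC_{\max}$ before $e_P$.

Call a phase {\em hit} if the optimum sends at least $K$ reports during it, from any systems.

If $P$ is not hit, the optimum cannot complete any event buffered in $P$ before $e_P$, as these events appeared during $P$. It therefore pays at least $\ell_P$ on the measurements of $P$. By \eqref{eq:phase}, the phases that are not hit contribute at most $(\phi+1)\cL^*$.

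The optimum sends $\eta\le\cC^*/\cC_{\min}$ reports. Each falls in at most $N$ phases, of which at most $x$ are reporting. So at most $N\eta/K$ phases are hit, and at most $x\eta/K$ of those are reporting. By \eqref{eq:phase}, they contribute at most
\[
\frac{x\eta}{K}\,\cC_{\max}+\frac{N\eta}{K}\,\frac{\cC_{\max}}{\phi}
\le\frac{\alpha}{K}\Big(x+\frac N\phi\Big)\cC^*.
\]
\end{IEEEproof}

\begin{theorem}[{\cite[Theorem 1]{CKA}}]\label{thm:no}
For $1$-DIA with continuous penalties and an edgeless graph $\cG$, we have $\CR(\cA[\cG,\alpha N])\le\alpha N+1$.
\end{theorem}

\begin{IEEEproof}
Every event $j$ buffered in a phase $P$ has $\gamma^j\le e_P$, so the cost is at most the perceived cost. In Lemma~\ref{lem} take $K=1$, $x=N$ and $\phi=\alpha N$. Both coefficients equal $\alpha N+1$.
\end{IEEEproof}

{\bf Remark:} For general $K$, taking $\phi=\alpha N/K$ bounds the perceived cost by $(\alpha N/K+1)\Opt$. This gives the bound of \cite[Theorem 2]{CKA} on every input whose cost is at most its perceived cost. One such case is that of identical measurements and cost functions at all systems, which then report together. In general, however, the $K$-th report can come long after a phase has ended (Example~\ref{ex:K}).

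\section{Full and Partial Intercommunication}\label{sec:net}

Overhearing helps by limiting the overlap of reporting phases.

\begin{theorem}\label{thm:net}
Consider $1$-DIA with continuous penalties, on inputs where neighbors in $\cG$ observe the same events, possibly with different values. Let $x$ be at least the independence number of $\cG$, and let
\[
\phi=\frac{\sqrt{(\alpha x-1)^2+4\alpha N}+\alpha x-1}{2}.
\]
Then $\CR(\cA[\cG,\phi])\le\phi+1$.
\end{theorem}

\begin{IEEEproof}
Two neighbors cannot have reporting phases with a common instant, since the first of the two reports would end the other phase. Hence no instant lies in more than $x$ reporting phases.

An event that leaves a buffer has been reported, by induction on the reports. Indeed, when $i$ reports, each event it has observed is in that report or left its buffer earlier, and its neighbors hold no other events. So the cost is at most the perceived cost.

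Finally, $\phi+1=\alpha(x+N/\phi)$, so both coefficients in Lemma~\ref{lem} equal $\phi+1$.
\end{IEEEproof}

{\bf Remark:} For a complete graph, $x=1$ gives the threshold and ratio of \cite[Theorem 3]{CKA}. For other graphs we obtain those of \cite[Theorem 5]{CKA} with $K=1$. The network parameter defined there equals the independence number when no node is designated to forward. With forwarding nodes it can be smaller, and the bound can then fail (Example~\ref{ex:fwd}).

\section{Lower Bounds of Competitive Ratios}\label{sec:lb}

In this section $K=1$ and the penalty is linear. The ratios in \cite{CKA} are written as equalities. The next theorem supplies the reverse inequality for Theorems~\ref{thm:no} and~\ref{thm:net}.

\begin{theorem}\label{thm:tight}
For every $\cG$, $\phi$ and $\cC$, we have $\CR(\cA[\cG,\phi])\ge\phi+1$, even on inputs where all systems observe all events.
\end{theorem}

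For arbitrary algorithms we follow \cite{CKA} in charging every transmission as a report.

\begin{theorem}\label{thm:lb}
Let each transmission of system $i$ cost $c_i$, where $\min_i c_i=1$, and put $A=\sum_i c_i$. Every deterministic distributed online algorithm has competitive ratio at least
\begin{enumerate}
\item[(a)] $A+\frac{A}{A+1}$, if there is no intercommunication;
\item[(b)] $\sqrt N$, if there is collision-free intercommunication and all $c_i=1$, even when all systems observe all events.
\end{enumerate}
\end{theorem}

{\bf Remark:} With $A=\alpha(N-1)+1$, part (a) implies the bound $\alpha(N-1)+\frac32$ of \cite[Theorem 6]{CKA}. Part (b) improves the bound $\sqrt N/4$ of \cite[Theorem 7]{CKA}. It is within an additive $1$ of Theorem~\ref{thm:net} for $\alpha=x=1$.

\section{Counterexamples}\label{sec:ex}

The following examples concern Algorithms 1--3 of \cite{CKA} as printed. They use $\rho=\frac12$, unit message cost and the linear penalty, and we drop the common factor $\frac12$. In all three algorithms, a system transmits only on reaching its own threshold. For a single event of value $w$, this takes time $1/(\phi w)$.

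\begin{example}[Several reports]\label{ex:K}
Let $2\le K\le N$, with any graph and any $\phi$. One event has value $W\ge1$ at system 1 and value $1$ elsewhere. Its second report is delayed by at least $1/\phi$, so the cost is at least $W/\phi$, while $\Opt=K$. As $W$ is arbitrary, \cite[Theorems 2, 4 and 5]{CKA} fail for every $K\ge2$.

Equal values do not rescue the last two of these theorems. Take $N=K=2$, $W=1$ and a complete graph. The prescribed parameter is $\phi=(\sqrt{17}-1)/4<1$, and the ratio on this input is $1+1/\phi>1+\phi$.
\end{example}

\begin{example}[Different observations]\label{ex:obs}
Let $K=1$ and $N\ge3$, with a complete graph, so that $\phi=\sqrt N$. For $1\le j<N$, event $j$ appears at time $j\epsilon$. It has value $1$ at system $j$, value $\epsilon$ at system $N$, and value $0$ elsewhere. For small $\epsilon$, system $N$ never reaches its threshold, and every other system reports its own event. The cost is
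\begin{equation}\label{eq:bad}
(N-1)\big(1+1/\sqrt N\big)>\sqrt N+1.
\end{equation}
A single report by system $N$ shows that $\Opt\to1$ as $\epsilon\to0$. Thus \cite[Theorem 3]{CKA} needs a hypothesis on observations.
\end{example}

\begin{example}[Forwarding]\label{ex:fwd}
Let $K=1$, and let $\cG$ be a star on $N\ge3$ systems whose center is the only forwarding node. The network parameter of \cite{CKA} is $1$, so $\phi=\sqrt N$. One event has value $1$ at the leaves and $\frac12$ at the center. All leaves report before the center can reach its threshold. The cost is at least the left side of \eqref{eq:bad}, while $\Opt=1$. Thus \cite[Theorem 5]{CKA} can fail even when $K=1$ and all systems observe all events.
\end{example}

\section{Conclusion}

The classical analysis of TCP acknowledgement, applied to each buffer and combined with one overlap count, gives the single-report ratios of \cite{CKA} for continuous penalties. Without intercommunication no further condition is needed. With overhearing, the ratios hold under the conditions of Theorem~\ref{thm:net}. For $K\ge2$, a bounded ratio requires a change to the algorithms or to the model.

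\appendix[Proofs of the Lower Bounds]

Fix $\epsilon\in(0,1)$ and put $\kappa=(1+\epsilon)/(1-\epsilon)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tight}]
Events $h=1,\dots,m$ have value $w_h$ at system 1 and value $\delta>0$ elsewhere. Let $b_h$ be the cost for system 1 of reporting event $h$ alone, and put $d_h=b_h/(\phi w_h)$. Choose the $w_h$ to grow so fast that $d_{h+1}\le\epsilon d_h$, and let event $h+1$ appear $(1+\epsilon)d_h$ after event $h$.

For small $\delta$, no other system reaches its threshold by time $t^m+d_m$. System 1 therefore reports each event $h$ alone, with delay $d_h$. The algorithm pays at least $(1+1/\phi)S$, where $S=\sum_h b_h\ge m\,\cC_{\min}$.

Offline, system 1 can report everything at time $t^m$. Event $h$ then waits at most $\kappa d_h$, so
\[
\Opt\le\cC_{\max}+\kappa S/\phi+O(\delta).
\]
Let $\delta\to0$, then $m\to\infty$, then $\epsilon\to0$.
\end{IEEEproof}

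\begin{IEEEproof}[Proof of Theorem~\ref{thm:lb}]
Fix $s>0$. Rounds $h=1,2,\dots$ occupy consecutive half-open intervals of length $\epsilon^h$, and each begins with an event. In round $h$, the adversary simulates the algorithm on the values $w_i=sc_i/\epsilon^h$.
\begin{itemize}
\item If no system would transmit during the round, it uses these values and stops.
\item Otherwise, let $i$ be the first system that would transmit. The adversary keeps $w_i$ and replaces the other values by positive numbers with sum at most $\epsilon w_i$.
\end{itemize}
In a round of the second kind, the algorithm pays at least $c_i$ for transmissions. In (a), system $i$ sees no change. In (b), it sees no change unless another system transmits first, at the same cost. Let $F$ be the sum of these $c_i$ over the rounds.

Offline, a system of cost $1$ can report everything when the last event appears. The last event incurs no penalty, and that of an earlier round $h$ waits at most $\epsilon^h/(1-\epsilon)$. Hence $\Opt\le1+\kappa sF$.

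If the adversary never stops, cut the input after $m$ rounds. Then $F\ge m$, and letting $m\to\infty$ gives a ratio of at least $1/(\kappa s)$.

If it stops, the algorithm also pays a penalty of at least $sA$ on the last event. In (a), every system must moreover report that event eventually, because it cannot tell this input from one in which it is the event's only observer. So the algorithm pays at least $F+D$, with $D=A+sA$ in (a) and $D=sN$ in (b). The ratio is at least
\[
\frac{F+D}{\kappa sF+1}\ge\min\Big\{\frac1{\kappa s},\,D\Big\}.
\]
Take $s=1/(A+1)$ in (a) and $s=1/\sqrt N$ in (b), and let $\epsilon\to0$.
\end{IEEEproof}

\end{document}
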